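\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cas}{cas}
\newcommand{\gckc}{\ensuremath{\gamma\mathrm{CkC}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Turning Lotteries into Schedules for $k$-Center\\ with Covering Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lottery models for $k$-Center with outliers promise each point $u$ of a metric space $X$ that it is covered with probability $p(u)$. They are motivated by clustering problems that are solved again and again. We ask how well the promise can be kept over $T$ actual rounds, if every round has to satisfy all constraints. Independent sampling can leave a point about $\sqrt{T}$ rounds short of its share $Tp(u)$, and general discrepancy theory bounds the shortfall by $O(\sqrt{|X|})$. For Fair Robust $k$-Center, we give a deterministic polynomial-time algorithm that, for every $T$, leaves each point only $O(\log^5|X|)$ rounds short, at $7$ times the radius of an optimal lottery.

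We also show that each feature of this result is needed. With two colors instead of one, or if $T$ is not known in advance, a shortfall of $\Omega(k^{1/2-\varepsilon})$ is unavoidable on instances of size polynomial in $k$, whatever the approximation factor. For two or more colors, the exponent $1/2$ is tight. With an approximation factor below $2$, the shortfall can be $\Omega(\sqrt{|X|})$. These lower bounds are unconditional.
\end{abstract}

\section{Introduction}

The $k$-Center problem asks for at most $k$ centers $C$ in a finite metric space $(X,d)$ such that $B(C,r)\coloneqq\{u\in X: d(u,C)\le r\}$ is all of $X$, for a radius $r$ that is as small as possible. In Robust $k$-Center~\cite{CKMN}, only a prescribed number of points must be covered. An optimal solution may then ignore a whole group of points, and it ignores the same points each time it is used. Colorful $k$-Center~\cite{BIPV} addresses the first problem, and the lottery model of Harris, Pensyl, Srinivasan, and Trinh~\cite{HPST} addresses the second. Anegg, Angelidakis, Kurpisz, and Zenklusen~\cite{AAKZ} combined the two as follows.

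\begin{definition}[Fair $\gamma$-Colorful $k$-Center (Fair \gckc)~\cite{AAKZ}]
An instance consists of a finite metric space $(X,d)$, an integer $k\in[|X|]$, colors $X_1,\dots,X_\gamma\subseteq X$, integers $0\le m_\ell\le|X_\ell|$, and $p\in[0,1]^X$. A \emph{solution of radius $r$} is a set $C\subseteq X$ with $|C|\le k$ and $|B(C,r)\cap X_\ell|\ge m_\ell$ for all $\ell\in[\gamma]$. A \emph{lottery of radius $r$} is a distribution over such solutions with $\Pr[u\in B(C,r)]\ge p(u)$ for all $u\in X$. We write $r^*$ for the smallest radius of a lottery.
\end{definition}

The case $\gamma=1$ is called \emph{Fair Robust $k$-Center}. For constant $\gamma$, a lottery of radius $4r^*$ can be computed in polynomial time~\cite{AAKZ}. For $p=0$, a $3$-approximation is known~\cite{JSS}, as are extensions to knapsack and matroid constraints on the centers~\cite{AVZ}.

The application that~\cite{AAKZ} offers for the model is a clustering problem that is solved repeatedly on the same points. In that application, what matters to a point is the number of rounds in which it is actually covered. This suggests the following notion.

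\begin{definition}[Schedule, lag]
A \emph{schedule of length $T$ and radius $r$} is a sequence $C_1,\dots,C_T$ of solutions of radius $r$. Its \emph{lag} is
\[
\max_{u\in X}\Big(T\,p(u)-\big|\{t\in[T]: u\in B(C_t,r)\}\big|\Big).
\]
\end{definition}

Known tools give two bounds. Sampling $T$ times from a lottery gives lag $O(\sqrt{T\log|X|})$. Rounding the multiplicities of a lottery with support size at most $|X|+1$ gives lag $O(\sqrt{|X|})$, by the theorems of Spencer~\cite{Spencer} and of Lov\'asz, Spencer, and Vesztergombi~\cite{LSV}. Neither bound uses the metric or the form of the constraints, which raises the question studied here:
\begin{center}
\emph{Is there, for every $T$, a schedule of radius $O(r^*)$ whose lag is polylogarithmic in $|X|$?}
\end{center}
We show that the answer is yes for one color and no for two.

To our knowledge, this question has not been considered for clustering. The closest work is that of Flanigan, Kehne, and Procaccia~\cite{FKP}, who use discrepancy theory to turn a distribution over citizens' panels of size $k$ into a uniform lottery over a list of panels. In our terms, they obtain lag $k$, and lag $O(\sqrt{c\log c})$ for $c$ types of candidates. They also show that lag $\Omega(\sqrt k)$ can be necessary for general quotas. Lodi et al.~\cite{LOPS} study fair sequences of allocations through integer programming. Balasubramanian, Kalyanasundaram, and Velauthapillai~\cite{BKV} meet fairness requirements up to a logarithmic additive error when the hard constraints describe a bipartite matching or a matroid intersection. In our setting, each round has a hard knapsack constraint as well as a cardinality constraint.

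\subsection{Our results}

Our main result is a schedule whose lag is polylogarithmic in $|X|$ and does not depend on $T$.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a Fair Robust $k$-Center instance and $T\in\mathbb{Z}_{\ge1}$, computes a schedule of length $T$, radius at most $7r^*$, and lag $O(\log^5|X|)$.
\end{theorem}

Here $T$ may be given in binary, and the schedule is returned as a list of solutions with multiplicities. Every round opens at most $k$ centers and covers the required number of points. Read as a uniform lottery with $T$ tickets, the schedule meets all probabilities up to $O(\log^5|X|/T)$, whereas sampling gives $O(\sqrt{\log|X|/T})$. The price for this is a factor of $7$ in the radius, against $4$ for the lottery of~\cite{AAKZ}.

One might hope to allow more colors, or to keep the lag small at all times, so that $T$ need not be known. Neither is possible, for any approximation factor $\rho$ and any running time.

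\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,\frac12)$. For infinitely many $k$ and every $\rho\ge1$, there are instances on the real line and lengths $T$ of the following two kinds, with $|X|,T\le k^{O(1/\varepsilon^2)}$.
\begin{enumerate}
\item\label{item:two} The instance has two colors, and every schedule of length $T$ and radius at most $\rho r^*$ has lag $\Omega(k^{1/2-\varepsilon})$.
\item\label{item:prefix} The instance has one color, and every schedule of length $T$ and radius at most $\rho r^*$ has a prefix with lag $\Omega(k^{1/2-\varepsilon})$.
\end{enumerate}
\end{theorem}

A short combination of known results shows that the exponent in~\ref{item:two} is the right one.

\begin{theorem}\label{thm:colors}
For Fair \gckc{} and any $T$, a schedule of length $T$, radius at most $8r^*$, and lag $O(\sqrt{k\log|X|})$ can be computed in expected time $|X|^{O(\gamma)}$ times a polynomial in the input length.
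\end{theorem}

Finally, some loss in the radius is necessary in Theorem~\ref{thm:main}. Below radius $2r^*$, the general bound $O(\sqrt{|X|})$ is tight already for $k=\gamma=1$ (Observation~\ref{obs:two}).

\subsection{Outline of the techniques and organization}

Section~\ref{sec:main} removes the metric. We build one family of disjoint clusters on which every lottery can be simulated. The construction combines the filtering of~\cite{HPST} with the greedy procedure of~\cite{CKMN}, and adapts the way in which Anegg, Vargas Koch, and Zenklusen~\cite{AVZ} add a color to a partition. What remains is to round a fractional combination of $k$-element sets of clusters, each of weight at least $m$.

This rounding, in Section~\ref{sec:rounding}, is our main technical contribution. As in the bin packing algorithm of Karmarkar and Karp~\cite{KK}, we repeatedly halve the number $q$ of fractional sets by passing to a vertex of a polytope with at most $q/2$ equations. There may be far more than $q$ clusters, so we cannot afford one equation for each. Instead, we empty most of each set and remember only the size and the weight of what was removed. By duality, the sets can be refilled after the coefficients have changed if the change is nearly orthogonal to all bounded \emph{concave functions of these two numbers}. In the plane, few equations suffice to ensure this up to a logarithmic error.

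Section~\ref{sec:limits} contains the lower bounds and the proof of Theorem~\ref{thm:colors}. Throughout, $\chi^A$ is the characteristic vector of a set $A$, we write $w(A)=\sum_{i\in A}w_i$, and inequalities between vectors hold coordinatewise. We assume $|X|\ge2$ and rational input.

\section{A 7-approximation with polylogarithmic lag}\label{sec:main}

We derive Theorem~\ref{thm:main} from the following statement, which is proved in Section~\ref{sec:rounding}.

\begin{theorem}\label{thm:rounding}
Let $w\in\mathbb{Z}_{\ge0}^n$, $k\in[n]$, $m\in\mathbb{Z}$, and $N\coloneqq\max\{2,n,\|w\|_\infty\}$, and let
\[
\F\coloneqq\{A\subseteq[n]: |A|=k,\ w(A)\ge m\}.
\]
Given $A_1,\dots,A_q\in\F$ and $\lambda\in\mathbb{Q}_{\ge0}^q$ such that $T\coloneqq\sum_t\lambda_t$ is an integer, one can compute in polynomial time a multiset of $T$ members of $\F$ whose characteristic vectors sum to at least $\sum_t\lambda_t\chi^{A_t}-O(\log^5N)\cdot\one$.
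\end{theorem}

Consider an instance with one color $X_1$ and requirement $m$. Let $n\coloneqq|X|$ and fix $r\ge0$. We run two greedy procedures.

The first one picks \emph{representatives}. While there are unassigned points, it takes an unassigned point $s$ of largest $p(s)$, adds it to a set $S$, and assigns to it all unassigned points of $B(s,2r)$. If $s(u)$ denotes the representative of $u$, then
\begin{equation}\label{eq:reps}
d(s,s')>2r\ \text{ for distinct } s,s'\in S,\qquad d(u,s(u))\le2r,\qquad p(s(u))\ge p(u).
\end{equation}

The second one orders $X$ as $g_1,\dots,g_n$. Let $U_1\coloneqq X_1$. For $i=1,\dots,n$, let $g_i$ be a point not chosen before that maximizes $|B(g_i,r)\cap U_i|$, and set
\[
G_i\coloneqq B(g_i,r)\cap U_i,\qquad D_i\coloneqq B(g_i,3r)\cap U_i,\qquad w_i\coloneqq|D_i|,\qquad U_{i+1}\coloneqq U_i\setminus D_i.
\]
The sets $D_i$ are disjoint, and $U_{n+1}=\emptyset$. Since the $r$-balls around $g_1,\dots,g_{i-1}$ miss $U_i$, we have $|B(z,r)\cap U_i|\le|G_i|$ for all $z\in X$. For $s\in S$, let $j(s)$ be the smallest index $i$ with $d(s,g_i)\le5r$.

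\begin{lemma}\label{lem:simulate}
For every $C\subseteq X$ there is a set $A\subseteq[n]$ with $|A|\le|C|$ such that
\begin{enumerate}
\item $j(s)\in A$ for all $s\in S\cap B(C,r)$, and
\item $w(A)\ge|B(C,r)\cap X_1|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We go through $i=1,\dots,n$ and maintain the set $C_i$ of unused centers, with $C_1=C$. A center $z\in C_i$ is \emph{eligible} at step $i$ if $d(z,g_i)\le4r$, or if $d(z,s)\le r$ for some $s\in S$ with $j(s)=i$. If there is an eligible center, we add $i$ to $A$ and use up one eligible center $z_i$, choosing one with $d(z_i,g_i)\le2r$ if possible. Clearly $|A|\le|C|$.

For (i), let $z\in C$ and $s\in S$ with $d(z,s)\le r$. By~\eqref{eq:reps}, no other representative is within distance $r$ of $z$. For $i<j(s)$ we have $d(s,g_i)>5r$, and so $d(z,g_i)>4r$. Hence $z$ is not eligible before step $j(s)$. It is therefore unused and eligible at that step, and $j(s)\in A$.

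For (ii), let $Y_i\coloneqq B(C_i,r)\cap U_i$. These sets decrease from $Y_1=B(C,r)\cap X_1$ to $Y_{n+1}=\emptyset$. If $i\notin A$, then no center of $C_i$ is within distance $4r$ of $g_i$, so $Y_{i+1}=Y_i$. It thus suffices to show $|Y_i\setminus Y_{i+1}|\le w_i$ for $i\in A$. We have
\[
Y_i\setminus Y_{i+1}\subseteq(Y_i\cap D_i)\cup(B(z_i,r)\cap U_i).
\]
If $d(z_i,g_i)\le2r$, both sets on the right lie in $D_i$. Otherwise, no center of $C_i$ is within distance $2r$ of $g_i$, so $Y_i\cap G_i=\emptyset$. The first set then has at most $w_i-|G_i|$ elements, and the second has at most $|G_i|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F$ be as in Theorem~\ref{thm:rounding}, for the weights $w$ just defined. We look for a distribution over sets $A\in\F$ with
\begin{equation}\label{eq:config}
\Pr[j(s)\in A]\ge p(s)\qquad\forall s\in S.
\end{equation}
For $r=r^*$ one exists: apply Lemma~\ref{lem:simulate} to each solution of an optimal lottery, and pad the resulting sets to size $k$.

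Such a distribution can be found in polynomial time whenever it exists. Consider the acyclic digraph on $\{0,\dots,n\}^3$ with arcs from $(i-1,a,b)$ to $(i,a,b)$ and to $(i,a+1,b+w_i)$. We say that an arc of the second kind selects $i$. The members of $\F$ correspond to the paths from $(0,0,0)$ to the nodes $(n,k,b)$ with $b\ge m$. By linear programming, we find a unit flow to these nodes in which the arcs selecting $j(s)$ carry at least $p(s)$ in total, for each $s\in S$. We then decompose the flow into paths.

Since $r^*$ is a distance in $X$, trying all distances gives some $r\le r^*$ together with a distribution that satisfies~\eqref{eq:config}. We multiply its probabilities by $T$, apply Theorem~\ref{thm:rounding} with $N=|X|$, and turn each returned set $A$ into $C=\{g_i:i\in A\}$. The set $B(C,7r)$ contains the disjoint sets $D_i$ for $i\in A$, so $C$ is a solution of radius $7r$. It also contains every $u$ with $j(s(u))\in A$, because $d(u,g_{j(s(u))})\le2r+5r$. Hence $u$ is covered at least $Tp(s(u))-O(\log^5|X|)$ times, and $p(s(u))\ge p(u)$.
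\end{proof}

\section{Rounding under a knapsack and a cardinality constraint}\label{sec:rounding}

We now prove Theorem~\ref{thm:rounding}, and we call the elements of $[n]$ \emph{items}. Sort the items by non-increasing weight, and replace $w_i$ by $n^2w_i+n-i$ and $m$ by $n^2m$. This does not change $\F$, because the added terms sum to less than $n^2$. We may therefore assume
\[
2N^3\ge w_1>w_2>\dots>w_n\ge0.
\]

\subsection{Reduction to a halving step}

\begin{lemma}\label{lem:halving}
Let $40\le q\le n+1$, $A_1,\dots,A_q\in\F$, and $\lambda\in[0,1]^q$. One can compute in polynomial time sets $A'_1,\dots,A'_q\in\F$ and a vector $\lambda'\in[0,1]^q$ with at most $q/2$ fractional entries such that
\[
\sum_t\lambda'_t=\sum_t\lambda_t\qquad\text{and}\qquad\sum_t\lambda'_t\chi^{A'_t}\ge\sum_t\lambda_t\chi^{A_t}-O(\log^4N)\cdot\one.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
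By Carath\'eodory's theorem, we may assume $q\le n+1$. We output $\lfloor\lambda_t\rfloor$ copies of each $A_t$ and keep the fractional parts. As long as at least $40$ sets have fractional coefficients, we apply Lemma~\ref{lem:halving} to them, output the sets with new coefficient $1$, and discard those with new coefficient $0$. This takes $O(\log N)$ iterations. The fewer than $40$ remaining coefficients have an integer sum, and we round them in any way that preserves it. Each item loses $O(\log^5N)$ in total.

The encoding lengths remain polynomial. Indeed, in the proof of Lemma~\ref{lem:halving}, $\lambda'$ is a vertex of $\{y\in[0,1]^q:Ry=R\lambda\}$ for an integer matrix $R$ with entries bounded by $\poly(N)$. So each iteration multiplies the common denominator by at most a subdeterminant of $R$.
\end{proof}

\subsection{Balancing concave functions in the plane}

The next lemma supplies most of the equations in the halving step. It rests on approximation by affine functions on adaptively chosen dyadic squares, an idea that goes back to Birman and Solomyak~\cite{BS}. What we need is one choice of squares that works for all concave functions.

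\begin{lemma}\label{lem:concave}
Given points $P_1,\dots,P_h\in[1,2)^2$, one can compute in polynomial time disjoint groups $G\subseteq[h]$ of size $24$ with the following property. If $x\in[-1,1]^h$ satisfies
\begin{equation}\label{eq:moments}
\sum_{t\in G}x_t=0\quad\text{and}\quad\sum_{t\in G}x_tP_t=0\qquad\text{for every group }G,
\end{equation}
then $\big|\sum_{t}x_tf(P_t)\big|\le1536\lceil\log_2h\rceil+39$ for every concave function $f\colon[0,3]^2\to[-1,1]$.
\end{lemma}

\begin{proof}
Let $\ell\coloneqq\lceil\log_2h\rceil$. The \emph{cells of level $j$} are the $4^j$ half-open squares of side $2^{-j}$ that partition $[1,2)^2$. For $j=\ell,\ell-1,\dots,0$, as long as a cell of level $j$ contains $24$ ungrouped points, we form a group from them. Afterwards, each cell of that level has at most $23$ ungrouped points. Hence fewer than $96$ points are grouped in any one cell of level $j<\ell$, and at most $23$ points remain ungrouped at the end.

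Fix $f$. By concavity, its difference quotients in the coordinate directions lie in $[-4,4]$ on $[\frac12,\frac52]^2$. For a cell $Q$ with midpoint $o$ and side $\delta$, the four points $o\pm\delta e_1$, $o\pm\delta e_2$ lie in this square. Define
\[
\Gamma(Q)\coloneqq\sum_{i=1}^2\big(2f(o)-f(o+\delta e_i)-f(o-\delta e_i)\big)\le16\delta.
\]
Along a row of cells of one level, the terms with $i=1$ telescope to at most $8\delta$. The same holds for $i=2$ along a column. There are $1/\delta$ rows and $1/\delta$ columns, so $\sum_Q\Gamma(Q)\le16$ on each level.

Let $a\ge f$ be an affine function with $a(o)=f(o)$. The function $a-f$ is convex and non-negative, and its values at the four points sum to $\Gamma(Q)$. Since $Q$ lies in the convex hull of these points, $0\le a-f\le\Gamma(Q)$ on $Q$. If a group $G$ was formed in $Q$, then $\sum_{t\in G}x_ta(P_t)=0$ by~\eqref{eq:moments}, and so $|\sum_{t\in G}x_tf(P_t)|\le|G|\,\Gamma(Q)$.

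Thus each level $j<\ell$ contributes at most $96\cdot16=1536$ to the sum. Level $\ell$ contributes at most $h\cdot16\cdot2^{-\ell}\le16$, and the ungrouped points contribute at most $23$.
\end{proof}

We also use a standard iterative rounding in the style of Beck and Fiala~\cite{BF}. A proof is given in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:BF}
Given $z_1,\dots,z_q\in[0,1]^n$, $\lambda'\in[0,1]^q$, and $c\in\mathbb{Q}_{\ge0}^n$, one can compute in polynomial time sets $W_t\subseteq\supp(z_t)$ such that $\|\sum_t\lambda'_t(\chi^{W_t}-z_t)\|_\infty\le1$ and, for all $t$ with $z_t\ne0$,
\[
\big||W_t|-\one^\top z_t\big|\le4\qquad\text{and}\qquad c(W_t)\le c^\top z_t+4\max_{i\in\supp(z_t)}c_i.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:halving}}

Let $M\coloneqq\lceil q/10\rceil\ge4$ and $k_0\coloneqq\max\{0,k-M\}$. An item $i$ is \emph{heavy} if $i\le k_0$, \emph{middle} if $k_0<i\le k$, and \emph{light} if $i>k$. We describe $A_t$ by how it differs from the heaviest set $[k]$. Let $L_t$ be the set of light items in $A_t$, and let $H_t$ be the set of heavy items \emph{missing} from $A_t$. The weight lost through these differences is measured by the \emph{costs}
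\[
c_i\coloneqq w_k-w_i\ \text{ for light } i,\qquad c_i\coloneqq w_i-w_{k_0+1}\ \text{ for heavy } i.
\]
These are positive integers. Middle items have cost $0$.

\paragraph{Step 1: creating slack.}
We mark a few items in each $L_t$ and $H_t$. Giving them up will pay for rounding errors. Since marked light items are taken out of $A_t$, no light item may be marked too often.

Scan the light items by decreasing cost. When $i$ is scanned, consider the sets $L_t$ that contain $i$ and have fewer than $8$ marked items. If there are at most $80$ of them, mark $i$ in all of them. Otherwise, mark $i$ in exactly $80$ of them and call $i$ \emph{frozen}. There are at most $8q$ marks, so at most $q/10$ items are frozen. In each $H_t$, mark the $8$ costliest items, or all items if there are fewer.

The \emph{light piece} $V_t^L$ consists of the items of $L_t$ that are neither marked in $L_t$ nor frozen. The \emph{heavy piece} $V_t^H$ consists of the unmarked items of $H_t$. The \emph{fixed part} $F_t$ consists of the middle items of $A_t$ and the unmarked frozen items of $L_t$. We have the following property.
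\begin{equation}\label{eq:slack}
\parbox{0.85\textwidth}{If a piece is non-empty, then the set $L_t$ or $H_t$ containing it has $8$ marked items, each of which costs at least as much as every item of the piece.}
\end{equation}
For heavy pieces this is clear. For light pieces, note that an item that is not frozen stays unmarked in $L_t$ only if $L_t$ already has $8$ marks when the item is scanned.

\paragraph{Step 2: describing each piece by two numbers.}
For a non-empty piece $V$, let $\kappa,a,b\in\{1,2,4,\dots\}$ be such that
\[
\kappa/2<\max_{i\in V}c_i\le\kappa\qquad\text{and}\qquad P(V)\coloneqq\big(|V|/a,\ c(V)/b\big)\in[1,2)^2.
\]
The \emph{class} of $V$ consists of its side (light or heavy) and the triple $(\kappa,a,b)$. There are $O(\log^3N)$ classes, and each contains at most one piece for each $t$.

For each class and each $(\xi,\eta)\in[0,3]^2$, we define a polytope of admissible replacements. For a light class, let $J$ be the set of non-frozen light items of cost at most $\kappa$, and let
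\[
K(\xi,\eta)\coloneqq\big\{z\in[0,1]^J:\ \one^\top z\le a\xi,\ c^\top z\le b\eta\big\}.
\]
For a heavy class, let $J$ be the set of heavy items of cost at most $\kappa$, and let
\[
K(\xi,\eta)\coloneqq\big\{(z,\theta)\in[0,1]^J\times[0,1]:\ \one^\top z+3a\theta\ge a\xi,\ c^\top z\le b\eta\big\}.
\]
The variable $\theta$ allows a set to omit too few heavy items, which we repair in Step~6. All these polytopes are non-empty, as one sees by taking $z=0$ and $\theta=1$. Every piece $V$ of the class satisfies $\chi^V\in K(P(V))$, where $\chi^V$ is extended by $\theta=0$ in the heavy case.

\paragraph{Step 3: choosing the new coefficients.}
Apply Lemma~\ref{lem:concave} to the points $P(V)$ of each class separately. On $x\in\mathbb{R}^q$, impose the equations~\eqref{eq:moments} of all classes, where both pieces of $t$ use the variable $x_t$. Impose also
\begin{equation}\label{eq:fixed}
\sum_tx_t=0\qquad\text{and}\qquad\sum_tx_t\chi^{F_t}=0.
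\end{equation}
There are at most $2q/24$ groups, with three equations each. The sets $F_t$ contain only middle and frozen items. So the number of non-trivial equations is at most
\[
q/4+1+M+q/10\le0.45\,q+2\le q/2.
\]
Let $\lambda'$ be a vertex of the polytope of all $y\in[0,1]^q$ for which $x=y-\lambda$ satisfies these equations. The polytope contains $\lambda$, and $\lambda'$ has at most $q/2$ fractional entries.

\paragraph{Step 4: refilling the pieces fractionally.}
Fix a class, with pieces $V_t$ for $t\in I$, and let $\Lambda_0\coloneqq1536\lceil\log_2q\rceil+39$. We claim that the point $v\coloneqq\sum_{t\in I}\lambda_t\chi^{V_t}$ has $\ell_\infty$-distance at most $\Lambda_0$ from the Minkowski sum $\sum_{t\in I}\lambda'_tK(P(V_t))$.

Suppose not. By separation, there is a vector $\alpha$ with $\|\alpha\|_1=1$ such that
\[
\alpha^\top v>\sum_{t\in I}\lambda'_tf(P(V_t))+\Lambda_0,\qquad\text{where }f(P)\coloneqq\max_{y\in K(P)}\alpha^\top y.
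\]
The constraints defining $K(P)$ are jointly linear in $(P,y)$, so $f$ is concave on $[0,3]^2$. It takes values in $[-1,1]$, because each $K(P)$ is a non-empty subset of the unit cube. Moreover, $\alpha^\top v\le\sum_{t\in I}\lambda_tf(P(V_t))$, because $\chi^{V_t}\in K(P(V_t))$. This contradicts Lemma~\ref{lem:concave} for $x=\lambda'-\lambda$, and proves the claim.

By solving one linear program per class, we find points of the polytopes $K(P(V_t))$ that attain the claimed distance. Denote them by $z_t^L$ for light pieces and by $(z_t^H,\theta_t)$ for heavy pieces, and set them to zero for empty pieces. Let $\Lambda=O(\log^4N)$ be $\Lambda_0$ times the number of classes. Summing over the classes gives
\begin{equation}\label{eq:refill}
\Big\|\sum_t\lambda'_tz_t^L-\sum_t\lambda_t\chi^{V_t^L}\Big\|_\infty\le\Lambda,\qquad
\Big\|\sum_t\lambda'_tz_t^H-\sum_t\lambda_t\chi^{V_t^H}\Big\|_\infty\le\Lambda,\qquad
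\sum_t\lambda'_t\theta_t\le\Lambda.
\end{equation}

\paragraph{Step 5: making the pieces integral.}
Apply Lemma~\ref{lem:BF} to the vectors $z_t^L$ to obtain sets $W_t$, and to the vectors $z_t^H$ to obtain sets $H'_t$. If $|H'_t|>|H_t|$, delete items from $H'_t$ until the sizes agree. Define
\[
B_t\coloneqq([k_0]\setminus H'_t)\cup F_t\cup W_t,\qquad s_t\coloneqq|H_t|-|H'_t|\ge0,
\]
and let $L'_t$ be the set of light items in $B_t$. We claim that
\begin{equation}\label{eq:pieces}
|L'_t|\le|L_t|,\qquad c(L'_t)\le c(L_t),\qquad c(H'_t)\le c(H_t),\qquad s_t\le12+3\theta_t|H_t|.
\end{equation}
An empty piece is replaced by the empty set, and an empty heavy piece implies $|H_t|\le8$. So the corresponding inequalities hold in that case. A non-empty piece $V$ is replaced by a set of cost at most $c(V)+4\kappa$. By~\eqref{eq:slack}, the $8$ marked items have total cost more than $4\kappa$, which gives both cost bounds. Similarly, $|W_t|\le|V_t^L|+4$ gives the first bound. Finally, before any deletion,
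\[
|H'_t|\ge\one^\top z_t^H-4\ge|V_t^H|-3a\theta_t-4=|H_t|-12-3a\theta_t,
\]
and $a\le|H_t|$. This proves~\eqref{eq:pieces}.

Next, we compare $\sum_t\lambda'_t\chi^{B_t}$ with $\sum_t\lambda_t\chi^{A_t}$. By~\eqref{eq:fixed}, a middle item loses nothing, and a frozen item loses at most $80$, through its marks. By~\eqref{eq:refill} and Lemma~\ref{lem:BF}, any other light item loses at most $80+\Lambda+1$. For a heavy item, the total coefficient of the sets that miss it grows by at most $\Lambda+1$, while the sum of all coefficients is unchanged. Hence
\begin{equation}\label{eq:loss}
\sum_t\lambda'_t\chi^{B_t}\ge\sum_t\lambda_t\chi^{A_t}-(\Lambda+81)\cdot\one.
\end{equation}

\paragraph{Step 6: restoring the cardinality.}
We have $|B_t|=k+s_t-(|L_t|-|L'_t|)$, so the excess $e_t\coloneqq\max\{0,|B_t|-k\}$ is at most $s_t$. We remove $e_t$ items from $Z_t\coloneqq B_t\setminus[k_0]$, and spread the removals evenly.

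If $e_t=0$, let $\varphi_t\coloneqq0$. If $e_t>0$, then $H_t\ne\emptyset$, so $k_0=k-M$ and $|Z_t|=M+|H'_t|+e_t$. In this case, using $M\ge4$ and~\eqref{eq:pieces},
\[
\varphi_t\coloneqq\frac{e_t+4}{|Z_t|}\le\frac{s_t+4}{M+|H'_t|+s_t}=\frac{s_t+4}{M+|H_t|}\le\min\Big\{1,\ \frac{16}{M}+3\theta_t\Big\}.
\]
Lemma~\ref{lem:BF}, applied to the vectors $\varphi_t\chi^{Z_t}$, yields subsets of $Z_t$ with at least $e_t$ items. We shrink them to sets $Y_t$ with exactly $e_t$ items. By~\eqref{eq:refill},
\begin{equation}\label{eq:removal}
\sum_t\lambda'_t\chi^{Y_t}\le(16q/M+3\Lambda+1)\cdot\one\le(3\Lambda+161)\cdot\one.
\end{equation}
The set $B_t\setminus Y_t$ has at most $k$ items. We obtain $A'_t$ from it by adding items of $[k]$ until it has exactly $k$ items. By~\eqref{eq:loss} and~\eqref{eq:removal}, each item loses at most $4\Lambda+242=O(\log^4N)$.

It remains to check that $w(A'_t)\ge m$. Let $\sigma_i\coloneqq w_i-w_k$ and $\delta\coloneqq w_{k_0+1}-w_k\ge0$. Then $\sigma_i=c_i+\delta$ for heavy items, $0\le\sigma_i\le\delta$ for middle items, and $\sigma_i=-c_i$ for light items. By~\eqref{eq:pieces},
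\[
\sigma(B_t)-\sigma(A_t)=\big(c(H_t)-c(H'_t)\big)+\delta s_t+\big(c(L_t)-c(L'_t)\big)\ge\delta s_t.
\]
Removing $Y_t$ decreases $\sigma$ by at most $\delta e_t\le\delta s_t$, and adding items of $[k]$ does not decrease it. So $\sigma(A'_t)\ge\sigma(A_t)$. Both sets have $k$ items, and therefore $w(A'_t)\ge w(A_t)\ge m$. \qed

\section{Lower bounds and the case of several colors}\label{sec:limits}

We prove Theorem~\ref{thm:lower} in Subsection~\ref{sub:lower} and Theorem~\ref{thm:colors} in Subsection~\ref{sub:upper}. Subsection~\ref{sub:radius} treats radii below $2r^*$.

\subsection{Two colors, or an unknown number of rounds}\label{sub:lower}

The algorithm of Section~\ref{sec:rounding} is free to increase the weight of a set. The next lemma shows that the rounding error becomes polynomial if the weight has to be met exactly. Its proof applies a volume argument, as in~\cite{LSV}, to incidences between points and hyperplanes, which are a classical source of high discrepancy (see, e.g.,~\cite{CL}).

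\begin{lemma}\label{lem:rigid}
Fix an integer $D\ge5$. For infinitely many $k$, there are positive integers $n,W,T_0\le k^{O(D^2)}$, weights $v\in[W]^n$, and a number $\Delta=\Omega(k^{1/2-2/D})$ with the following properties. Call $A\subseteq[n]$ \emph{exact} if $v(A)=W$. All exact sets have size $k$, and there is a rational convex combination $\pi$ of their characteristic vectors such that
\[
\Big\|\sum_{t=1}^{T_0}\chi^{A_t}-T_0\,\pi\Big\|_1\ge n\Delta\qquad\text{for all exact sets }A_1,\dots,A_{T_0}.
\]
\end{lemma}

\begin{proof}
Let $L$ be a large integer, $Q\coloneqq\{0,\dots,L-1\}^D$, $J\coloneqq L^D$, and $k\coloneqq J+1$. There is a \emph{selector} item for each $a\in Q$ and a \emph{grid} item for each $(x,y)\in Q\times\{0,\dots,DL^2-1\}$, so $n=J(DL^2+1)$. We first choose weights for which the exact sets are precisely the sets
\[
E_a\coloneqq\{a\}\cup\{(x,\langle a,x\rangle):x\in Q\},\qquad a\in Q.
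\]

Let $\phi_0=1,\phi_1,\dots,\phi_R$ be the $O(D^2)$ monomials of degree at most $2$ in $x_1,\dots,x_D,y$. The number $\beta\coloneqq n(DL^2)^2+1=k^{O(1)}$ exceeds the sum of any one of them over all grid items. Let $v(x,y)\coloneqq\sum_j\phi_j(x,y)\beta^j$, let $V$ be the total weight of the grid items, and set $W\coloneqq3V$. Selector $a$ gets weight $W-v(E_a\setminus\{a\})\in[2V,3V]$.

Each $E_a$ is exact. Conversely, an exact set $A$ contains exactly one selector $a$, so its grid items have the same total weight as those of $E_a$. Comparing digits in base $\beta$ shows that every polynomial of degree at most $2$ has the same sum over the grid items of both sets. The polynomial $(y-\langle a,x\rangle)^2$ gives $A\subseteq E_a$, and the constant polynomial then gives $A=E_a$.

To choose $\pi$, let $\cas\coloneqq\cos+\sin$, and consider the matrix $H\in\mathbb{R}^{Q\times Q}$ whose entry $H_{x,a}$ is the value of $\cas$ at the fraction $\langle a,x\rangle/L$ of a full turn. The identity $\cas(s)\cas(t)=\cos(s-t)+\sin(s+t)$ gives $H^\top H=J\cdot I$, and so $|\det H|=J^{J/2}$. Hence the compact symmetric set $\mathcal{K}\coloneqq\{\xi:\|H\xi\|_1\le J^{3/2}/6\}$ has volume
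\[
\frac{(J^{3/2}/3)^J}{J!\,J^{J/2}}=\frac{(J/3)^J}{J!}\le(e/3)^J<1.
\]
Its image in $\mathbb{R}^Q/\mathbb{Z}^Q$ is thus a proper closed subset. So there is a rational $\lambda^0\in[0,1)^Q\setminus\{0\}$ such that $\mu-\lambda^0\notin\mathcal{K}$ for all $\mu\in\mathbb{Z}^Q$. Increase one entry of $\lambda^0$ by less than $1$ to obtain a vector $\lambda$ with integer sum $T_0\in[J]$. The entries of $H$ are at most $\sqrt2$ in absolute value, so for large $L$,
\[
\|H(\mu-\lambda)\|_1\ge J^{3/2}/6-\sqrt2J\ge J^{3/2}/7\qquad\forall\mu\in\mathbb{Z}^Q.
\]

Let $\pi\coloneqq\frac1{T_0}\sum_a\lambda_a\chi^{E_a}$. If $E_a$ occurs $\mu_a$ times among $A_1,\dots,A_{T_0}$, then the vector in the statement is $g\coloneqq\sum_a(\mu_a-\lambda_a)\chi^{E_a}$. Its entry $g(x,y)$ is the sum of $\mu_a-\lambda_a$ over all $a$ with $\langle a,x\rangle=y$. Since $H_{x,a}$ depends only on $\langle a,x\rangle$, we get $|(H(\mu-\lambda))_x|\le\sqrt2\sum_y|g(x,y)|$. Hence $\|g\|_1\ge J^{3/2}/10$, and we can take
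\[
\Delta\coloneqq\frac{J^{3/2}}{10n}=\frac{\sqrt J}{10(DL^2+1)}=\Omega(k^{1/2-2/D}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:rigid} with $D\coloneqq\lceil2/\varepsilon\rceil$. For each $i\in[n]$, take a unit interval on the line, called \emph{site} $i$, such that different sites are more than $\rho$ apart. All points placed in site $i$ get $p(u)=\pi_i$. In both instances below, opening one center in each site of an exact set gives a solution of radius $1$. So $r^*\le1$, and a ball of radius at most $\rho r^*$ stays within one site.

For~\ref{item:two}, place $v_i$ red and $W-v_i$ blue points in site $i$, and require $W$ red and $(k-1)W$ blue points. (Two colors are used to express subset sums in a similar way in~\cite{JSS}.) The set $A$ of sites used by a solution satisfies $|A|\le k$, $v(A)\ge W$, and $|A|W-v(A)\ge(k-1)W$. It is therefore exact. For a schedule of length $T\coloneqq T_0$, the vector $\sum_t\chi^{A_t}-T\pi$ has $\ell_1$-norm at least $n\Delta$, and its entries sum to $0$. One of them is at most $-\Delta/2$, so the lag is at least $\Delta/2$.

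For~\ref{item:prefix}, place $v_i$ points in site $i$, and let $X_1\coloneqq X$, $m_1\coloneqq W$, and $T\coloneqq(\lceil nW\Delta\rceil+1)T_0$. Suppose that all prefixes of some schedule have lag less than $\Delta/4$. Let $A_t$ be the set of sites used in round $t$, padded to size $k$, so that $v(A_t)\ge W$. Let $g_t\coloneqq\sum_{s\le t}\chi^{A_s}-t\pi$. The entries of $g_t$ exceed $-\Delta/4$ and sum to $0$, so $\|g_t\|_1<n\Delta/2$. Since $v^\top\pi=W$, the number of rounds in which $A_t$ is not exact is at most
\[
\sum_{t\le T}\big(v(A_t)-W\big)=v^\top g_T<nW\Delta.
\]
Hence there are $T_0$ consecutive rounds $t+1,\dots,t+T_0$ whose sets are all exact. But $\|g_{t+T_0}-g_t\|_1<n\Delta$, which contradicts Lemma~\ref{lem:rigid}.
\end{proof}

\subsection{A matching upper bound for several colors}\label{sub:upper}

We use two known results. The algorithm of~\cite{AAKZ} computes, within the time bound of Theorem~\ref{thm:colors}, an explicit lottery of some radius $r\le4r^*$. The Gram--Schmidt walk~\cite[Theorem~1.3]{BDGL} takes vectors $v_1,\dots,v_q$ of Euclidean norm at most $1$ and a point $x^0\in[-1,1]^q$. In polynomial time, it samples $x\in\{-1,1\}^q$ such that $\sum_t(x_t-x^0_t)v_t$ is $\sqrt{40}$-subgaussian.

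\begin{proof}[Proof of Theorem~\ref{thm:colors}]
Compute the lottery, and choose representatives $S$ that satisfy~\eqref{eq:reps} for its radius $r$. For a solution $C$ in its support, let $S_C\coloneqq S\cap B(C,r)$. Each center is within distance $r$ of at most one representative, so $|S_C|\le k$. Move each center to this representative, if there is one. This gives a solution $C'$ of radius $2r\le8r^*$ that covers every $u$ with $s(u)\in S_C$.

Now round each number $T\cdot\Pr[C]$ up or down by running the Gram--Schmidt walk on the vectors $(\chi^{S_C},1)/\sqrt{k+1}$, and use $C'$ that many times. By a union bound, with probability at least $1/2$ the length of the schedule and the counts of all representatives change by $O(\sqrt{k\log|X|})$. We repeat until this happens. We then delete or add $O(\sqrt{k\log|X|})$ rounds to reach length $T$.
\end{proof}

\subsection{Radius below twice the optimum}\label{sub:radius}

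The usual Hadamard example from discrepancy theory carries over directly.

\begin{observation}\label{obs:two}
There are arbitrarily large instances with $k=\gamma=1$, and lengths $T$, for which every schedule of length $T$ and radius less than $2r^*$ has lag $\Omega(\sqrt{|X|})$.
\end{observation}

\begin{proof}
Let $H$ be a Hadamard matrix of order $J\ge2$ whose first row is all ones. The points are the columns $a\in[J]$, which form $X_1$, and the pairs $(x,\tau)\in\{2,\dots,J\}\times\{-1,1\}$. Any two columns are at distance $1$, and so are $a$ and $(x,\tau)$ if $H_{x,a}=\tau$. All other distances are $2$. Let $m_1=J$, $p\equiv1/2$, and $T=J/2$. The uniform distribution on the columns shows that $r^*=1$.

Below radius $2$, only columns are feasible centers. Suppose that column $a$ is used $\mu_a$ times, and let $\xi\coloneqq\mu-\frac12\one$. Then $\|H\xi\|_2^2=J\|\xi\|_2^2\ge J^2/4$ and $(H\xi)_1=0$, so $|(H\xi)_x|\ge\sqrt J/2$ for some $x\ge2$. The point $(x,\tau)$ is covered $T/2+\tau(H\xi)_x/2$ times. So the lag is at least $\sqrt J/4$, while $|X|=3J-2$.
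\end{proof}

\section{Conclusion}

For a single covering constraint and a known number of rounds, a fair lottery can be replaced by a deterministic schedule that gives each point its share up to a polylogarithmic number of rounds. A second covering constraint, or an unknown number of rounds, makes the loss polynomial. This separation does not appear for lotteries, where any constant number of colors admits a $4$-approximation.

We leave two questions open.
\begin{enumerate}
\item The smallest approximation factor that permits polylogarithmic lag lies between $2$ and $7$. What is it? Our entire loss in the radius occurs in Section~\ref{sec:main}.
\item We have not tried to optimize the exponent $5$, and we know no superconstant lower bound in the setting of Theorem~\ref{thm:main}. Can the lag be reduced to $O(\log|X|)$, or even to a constant?
\end{enumerate}

\appendix

\section{A technical lemma}\label{app:technical}

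\begin{proof}[Proof of Lemma~\ref{lem:BF}]
View $z_1,\dots,z_q$ as the rows of a matrix with entries in $[0,1]$. We modify the matrix in iterations and never change an integral entry. Suppose that there are $f>0$ fractional entries. For each row $t$ with at least $5$ fractional entries, we require that $\one^\top z_t$ and $c^\top z_t$ keep their values. For each column $i$ with at least $2$ fractional entries, we require that $\sum_t\lambda'_tz_t(i)$ keeps its value. These are at most $2f/5+f/2<f$ equations. Passing to a vertex of the resulting polytope therefore decreases $f$. The right-hand sides are always the initial values, so each iteration takes polynomial time.

Let $\chi^{W_t}$ be the final value of row $t$. Once the equations of a row are dropped, at most $4$ of its entries change. They lie in the initial support, and each changes by at most $1$. Once the equation of a column is dropped, at most one of its entries changes. This gives all three bounds.
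\end{proof}

\end{document}
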